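# Nonanticipative control of higher order differential inclusions with endpoint and state constraints: a sharp finiteness principle and duality

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the $k$-th order differential inclusion (DFI) $x^{(k)}\in g(x,t,\omega)+\lambda\mathbb B$ in $\mathbb R^n$ on $[0,T]$. Here $\mathbb B$ is the unit ball, $g$ is $\kappa$-Lipschitz in $x$, and the scenario $\omega$ is disclosed gradually. Closed convex constraints are imposed on the position at all times, and on the derivatives of order less than $k$ at the final time. No regularity of these constraints in $t$ or $\omega$ and no constraint qualification is assumed. We prove that if every $2^{kn}$ of the constraints can be met without anticipation from given initial data, then all of them can, after $\lambda$ is multiplied by a factor depending only on $k$, $n$ and $\kappa T^k$. Consequently, a controller who withstands $kn$ revisions of a forecast can, with the enlarged velocity set, withstand any number of them at the same Mayer cost. For $g=0$ the least admissible $\lambda$ is comparable to the value of a dual problem whose multiplier has at most $2^{kn}$ atoms. The numbers $2^{kn}$ and $kn$ are best possible for all $k$ and $n$.

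## 1. Introduction

We consider a Mayer problem for a higher order DFI whose data depend on a scenario $\omega$ from an arbitrary set $\Omega$:

$$\text{minimize }\ \sup_{\omega\in\Omega} f\left(x_\omega(0),x_\omega(T)\right), \tag{1}$$

(PNC)
$$x_\omega^{(k)}(t)\in g(x_\omega(t),t,\omega)+\lambda\mathbb B,\quad\text{a.e. } t\in[0,T], \tag{2}$$

$$\left(x_\omega^{(j)}(0),x_\omega^{(j)}(T)\right)\in S,\quad j=0,\dots,k-1, \tag{3}$$

$$x_\omega(t)\in X(t,\omega),\quad t\in[0,T], \tag{4}$$

$$x_\omega=x_{\omega'}\ \text{ on }[0,s(\omega,\omega')]. \tag{5}$$

Here $\lambda>0$, $\mathbb B$ is the closed Euclidean unit ball of $\mathbb R^n$, $f$ is convex and lower semicontinuous, and $S$ and $X(t,\omega)$ are closed convex sets. The number $s(\omega,\omega')\in[0,T]$ is the time up to which two scenarios cannot be told apart. The function $s$ is symmetric, $s(\omega,\omega)=T$, and $s(\omega,\omega'')\ge\min\{s(\omega,\omega'),s(\omega',\omega'')\}$. The drift $g$ is $\kappa$-Lipschitz in $x$ and integrable in $t$, and $g(\cdot,t,\omega)=g(\cdot,t,\omega')$ for $t<s(\omega,\omega')$.

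A *strategy* is a family of functions $x_\omega\in W^{k,1}([0,T],\mathbb R^n)$ satisfying (2) and (5), with common initial data $\xi=(x_\omega(0),\dots,x_\omega^{(k-1)}(0))$. Condition (5) is the nonanticipativity of differential games [5]. Once $\xi$ is fixed, (3) and a bound on the cost (1) combine into a terminal constraint

$$\left(x_\omega(T),\dots,x_\omega^{(k-1)}(T)\right)\in Y(\omega) \tag{6}$$

with $Y(\omega)$ closed and convex. We allow arbitrary closed convex sets in (6).

For one scenario and a general convex right-hand side, this is the problem of Mahmudov [12]. He obtains sufficient conditions of Euler–Lagrange type and a dual problem without the regularity of $X(\cdot)$ and the constraint qualification used by Loewen and Rockafellar [10]. This raises a converse question. If nothing is known about the constraints except closedness and convexity, how complicated can an obstruction to feasibility, that is, a dual multiplier, be?

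The question is most serious under uncertainty. For a static convex decision, Helly's theorem bounds the number of relevant scenarios in terms of the dimension, and this underlies the scenario approach [2]. A strategy has infinitely many degrees of freedom, so that argument is not available. Viability theory describes the admissible states by discriminating kernels, obtained as limits of recursions [3]. In robust predictive control the scenario tree is commonly allowed to branch only a few times, as a simplification [11].

We show that, up to a constant factor in $\lambda$, there is always an obstruction involving at most $2^{kn}$ constraints. The state constraints, the endpoint constraints and the cost are not relaxed. In game terms, an adversary who announces a scenario and may change it $kn$ times, at moments of his choice, is within a constant factor as strong as one who announces nothing.

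The closest earlier results belong to the theory of Whitney's extension problem. Fefferman, Israel and Luli [7], extending [6], proved a finiteness principle for $C^{k-1,1}$ selections of convex-valued maps on Euclidean space. Jiang, Luli and O'Neill [9], following Bierstone and Milman [1] and Shvartsman [13], reduced the number of test points, on the line, to $2^{kn}$. These results correspond to a single scenario. For $k=1$ and $g=0$ a strategy is a Lipschitz map on the scenario tree, and our finiteness principle is essentially the tree case of the theorem of Fefferman and Shvartsman [8].

For $k\ge2$ neither result applies to strategies, since scenario trees do not embed in a fixed Euclidean space with bounded distortion. The answer also changes. Scalar interpolation on a line is decided by $k+1$ instants (see [13]), whereas without anticipation $2^k$ are needed.

Our proof follows the stopping-scale scheme of [6,7]. It uses transversal invariant subspaces, an idea of Carruth, Frei-Pearson, Israel and Klartag [4]. Two devices keep it short. Convexity in the velocity bound attaches a single ellipsoid to each node before the construction begins, and the induction runs over the dominant exponent of a determinant formed from that ellipsoid.

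The material is arranged as follows.

In *Section 2* we introduce forecasts and calculus on scenario trees, and treat a bounded number of constraints.

In *Section 3* we prove the finiteness principle and apply it to the value of (PNC).

In *Section 4* we construct the dual problem with atomic multipliers.

In *Section 5* we show that $2^{kn}$ and $kn$ cannot be lowered. We also show that in general the constant factor cannot be dropped, and that (4) cannot be allowed to involve velocities.

## 2. Necessary facts, preliminaries

Put $D=kn$ and $N=2^D$. The letter $C$ denotes varying constants depending only on $k$ and $n$. We write $a\approx b$ for two numbers, or two symmetric convex sets, each bounded by $C$ times the other. We use two classical facts.

- *Helly's theorem.* Finitely many convex sets in $\mathbb R^D$ have a common point if every $D+1$ of them do.
- *John's theorem.* A nonempty compact convex set $\Gamma\subset\mathbb R^D$ satisfies $c+E\subset\Gamma\subset c+DE$ for some point $c$ and some centred, possibly degenerate, ellipsoid $E$.

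The initial data $\xi$ are fixed unless stated otherwise.

**Definition 2.1** An *elementary constraint* is the inclusion (4) for one pair $(t,\omega)$, or the inclusion (6) for one $\omega$. A strategy on a set of scenarios is *feasible* if it satisfies all their elementary constraints.

**Definition 2.2** A *forecast with $i$ revisions* is a sequence $(\omega_0,t_1,\omega_1,\dots,t_i,\omega_i)$ with $0\le t_1\le\dots\le t_i$ and $t_j\le s(\omega_{j-1},\omega_j)$. A *$q$-policy* assigns to each forecast with $i\le q$ revisions a trajectory with initial data $\xi$ satisfying (2), (4), (6) for $\omega_i$. For $i\ge1$ this trajectory must coincide on $[0,t_i]$ with the one assigned before the last revision.

A feasible strategy gives a $q$-policy for every $q$. The next lemma is a partial converse.

**Lemma 2.1** *A $q$-policy yields a feasible strategy on every set $A$ of fewer than $2^{q+1}$ scenarios.*

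**Proof.** Let $s(A)$ be the minimum of $s$ on $A\times A$. We find, by induction on $|A|$, a scenario $\omega_A\in A$ with the following property. Suppose a forecast ends with $\omega_A$, has no revision after $s(A)$, and may be revised $q$ more times. Then its trajectory is the member $x_{\omega_A}$ of a feasible strategy on $A$.

This is clear if $|A|=1$. Otherwise split $A$ into nonempty parts $A'$, $A''$ with $s=s(A)$ on $A'\times A''$ and $|A''|\le|A'|$. Then $|A''|<2^q$. Put $\omega_A=\omega_{A'}$. Use the given forecast for $A'$, and its extension by $(s(A),\omega_{A''})$ for $A''$. All the resulting trajectories agree on $[0,s(A)]$. □

**Scenario trees.** Let $\Omega$ be finite. The tree $\mathcal T$ is obtained from $(-\infty,T]\times\Omega$ by identifying $(t,\omega)$ with $(t,\omega')$ when $t\le s(\omega,\omega')$. All its points are called nodes. We write $t_v$ for the time of a node $v$, and $h_v=T-t_v$. A node is *terminal* if $h_v=0$, and $o$ is the node at time $0$. Let $d$ be the path metric and $U(v,\delta)$ the open ball.

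An *arc* on $\mathcal T$, or on a ball, is an $\mathbb R^n$-valued function that is locally $W^{k,\infty}$ along each scenario. Put $[x]=\operatorname{ess\,sup}|x^{(k)}|$. Let $\mathcal P$ be the $D$-dimensional space of $\mathbb R^n$-valued polynomials of degree less than $k$. The Taylor polynomial $J_vx\in\mathcal P$ is well defined, since all scenarios through $v$ agree before $v$.

For $P=\sum_{j<k}c_j(t-t_v)^j$ put

$$|P|_{v,\delta}^2=\sum_{j<k}\delta^{2(j-k)}|c_j|^2,$$

and let $B_{v,\delta}$ be the unit ball of this norm. Lebesgue measure in the coordinates $c_j$ does not depend on $v$. For $\delta\le\delta'$ and $|t_u-t_v|\le\delta$ we have

$$|P|_{v,\delta'}\le|P|_{v,\delta}\le(\delta'/\delta)^k|P|_{v,\delta'},\qquad |P|_{u,\delta}\approx|P|_{v,\delta}. \tag{7}$$

Taylor's formula, applied from the last common ancestor of $u$ and $v$, gives

$$|J_ux-J_vx|_{v,\delta}\le C[x]\quad\text{if } d(u,v)\le\delta. \tag{8}$$

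Fix a smooth $\psi\ge0$, compactly supported in $(0,2)$, with $\sum_{i\in\mathbb Z}\psi(t-i)=1$. It is constant near each integer. Let $a\in2^{\mathbb Z}$, and let $w$ be a node for which $h_w/a$ is a positive integer. The descendants $u$ of $w$ with $t_w<t_u<t_w+2a$ form a *cell* $Q$ of size $a$. Put $\psi_Q(u)=\psi((t_u-t_w)/a)$ on $Q$, and $\psi_Q=0$ elsewhere.

A cell has diameter at most $4a$, and each node lies in at most two cells of size $a$. The functions $\psi_Q$ of a given size sum to one, and they are constant near terminal nodes.

Given a set $Z$ of nodes and $r>0$, add the $\psi_Q$ of size $a\in(r/16,r/8]$ whose cells meet $Z$. This gives a *cutoff* $\chi$ with $0\le\chi\le1$ and $|\chi^{(j)}|\le Cr^{-j}$ for $j\le k$. It equals $1$ near $Z$ and is supported within distance $r/2$ of $Z$.

A *system of constraints* on $\mathcal T$ consists of

- the condition $J_ox=0$;
- finitely many closed convex conditions on values $x(v)$;
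- finitely many closed convex conditions on $J_vx$ at terminal nodes.

Note that if arcs satisfy one of these constraints, so does any combination of them with smooth nonnegative weights that sum to one and are constant near terminal nodes.

**Lemma 2.2** *Let $U$ be a ball and $r:U\to(0,\infty)$ be $1$-Lipschitz. For each $u\in U$ let $x_u$ be an arc on $U(u,r(u))$ satisfying the constraints located in $U\cap U(u,r(u))$. Suppose that $[x_u]\le K$, and that $|J_ux_u-J_wx_w|_{u,r(u)}\le K$ whenever $u,w\in U$ and $d(u,w)\le r(u)$. Then some arc $x$ on $U$ satisfies all constraints located in $U$, with $[x]\le CK$ and $|J_ux-J_ux_u|_{u,r(u)}\le CK$ for all $u\in U$.*

**Proof.** Select each cell $Q$ containing a node $u_Q\in U$ for which the size of $Q$ lies in $(r(u_Q)/32,\,r(u_Q)/16]$. The sum $\Psi$ of the selected $\psi_Q$ is at least $1$ on $U$.

A selected cell lies within distance $r(u_Q)/4$ of $u_Q$. Hence for $u\in Q\cap U$ we have $r(u)\approx r(u_Q)$ and $d(u,u_Q)\le r(u)$. In particular $u$ lies in at most $C$ selected cells, and $\theta_Q=\psi_Q/\Psi$ satisfies $|\theta_Q^{(j)}(u)|\le Cr(u)^{-j}$.

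The arc $x=\sum\theta_Qx_{u_Q}$ satisfies the constraints. By (8), $|J_ux_{u_Q}-J_ux_u|_{u,r(u)}\le CK$ for $u\in Q\cap U$. Both estimates now follow from Leibniz's rule, applied at $u$ to $x-J_ux_u=\sum\theta_Q\,(x_{u_Q}-J_ux_u)$. □

The next lemma carries the cluster argument of [1,9] over to trees. Its constant depends on the number of conditions.

**Lemma 2.3** *Let $v_1,\dots,v_m$ be nodes and $Y_1,\dots,Y_m\subset\mathcal P$ be convex. Suppose that any $N$ or fewer of the conditions $J_{v_i}x\in Y_i$ are met by an arc on $\mathcal T$ with $[x]\le M$. Then all are met by an arc with $[x]\le C_mM$, where $C_m$ depends only on $k,n,m$.*

**Proof.** Take $M=1$. Choosing one arc for each subfamily and passing to convex hulls, we may assume that the $Y_i$ are polytopes. For $\zeta\in(\mathcal P^*)^m$ put

$$\|\zeta\|=\sup\Big\{\sum\zeta_i(J_{v_i}x):[x]\le1\Big\},\qquad b(\zeta)=\sum\min_{Y_i}\zeta_i .$$

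The first quantity is finite exactly when $\sum\zeta_i=0$. The tuples $(J_{v_i}x)$ with $[x]\le1$ form the sum of a compact convex set and a subspace. By separation it therefore suffices to prove $b(\zeta)\le C_m\|\zeta\|$ when $\sum\zeta_i=0$.

If the support $I$ of $\zeta$ has at most $N$ elements, then $b(\zeta)\le\|\zeta\|$ by hypothesis. We use induction on $|I|$.

Starting from the singletons of $I$, repeatedly merge two clusters at least distance from each other. This produces a binary tree of clusters. For each cluster $A$ choose a node $v_A$ of it, and put $\zeta_A=\sum_{i\in A}\zeta_i$. For $A\ne I$ let $A^+$ be its parent and $r_A$ its distance from $I\setminus A$. Siblings have the same $r_A$, the numbers $r_A$ do not decrease towards the root, and $\operatorname{diam}A^+\le mr_A$.

Let $\nu_A$ be the support function of $B_{v_A,r_A}$, with $\nu_A=0$ if $r_A=0$. For every $\zeta'$ supported in $I$ with zero sum,

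$$C_m^{-1}\|\zeta'\|\le\max_{A\ne I}\nu_A(\zeta'_A)\le C_m\|\zeta'\|. \tag{9}$$

The first inequality follows from (8) and the identity

$$\sum_i\zeta_i'(J_{v_i}x)=\sum_{A\ne I}\zeta'_A\left(J_{v_A}x-J_{v_{A^+}}x\right).$$

For the second, test with $\chi P$, where $P\in B_{v_A,r_A}$ and $\chi$ is a cutoff for the nodes of $A$ at scale $r_A$.

If $|I|>2^D$, there is a chain of successive children $I=A_0\supset\dots\supset A_{D+1}$. The clusters $Z_j=A_{j-1}\setminus A_j$ for $1\le j\le D+1$, together with $Z_{D+2}=A_{D+1}$, partition $I$. The linear relations among the $\zeta_{Z_j}$ form a space of dimension at least two containing $(1,\dots,1)$. So there is a relation with coefficients $\varphi_j\in[0,1]$, among which both $0$ and $1$ occur.

Put $\zeta'_i=\varphi_j\zeta_i$ for $i\in Z_j$. For a cluster $A$ inside some $Z_j$ we have $\nu_A(\zeta'_A)\le\nu_A(\zeta_A)$. For the clusters of the chain,

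$$\zeta'_{A_j}=-\sum_{i\le j}\varphi_i\zeta_{Z_i},$$

and $\nu_{A_j}\le C_m\nu_{Z_i}$ for $i\le j$ by (7). Thus (9) bounds $\|\zeta'\|$ and $\|\zeta-\zeta'\|$ by $C_m\|\zeta\|$. Both have smaller support than $\zeta$, and $b(\zeta)=b(\zeta')+b(\zeta-\zeta')$. This completes the induction. □

## 3. Sufficient condition of feasibility for a problem (PNC) with *k*-th order differential inclusion

**Theorem 3.1** *Under the assumptions of Section 1, fix the initial data $\xi$. Suppose that, with the velocity bound $\lambda$, one of the following holds:*

*(a) any $2^{kn}$ or fewer elementary constraints are satisfied by a strategy on the scenarios involved;*

*(b) there exists a $kn$-policy.*

*Then there is a feasible strategy on all of $\Omega$ with the velocity bound $\gamma\lambda$, where*

$$\gamma=C(k,n)\,(1+\kappa T^k)\,e^{\kappa T^k}.$$

We first treat a finite tree with a system of constraints, any $N$ of which are met by an arc with $[x]\le1$.

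Let $\Gamma(v,M)$ be the set of $P\in\mathcal P$ such that any $N$ or fewer constraints are met by an arc on $\mathcal T$ with $J_vx=P$ and $[x]\le M$. This set is compact, because $J_ox=0$ is one of the constraints. It increases with $M$, and $\{(P,M):P\in\Gamma(v,M)\}$ is convex.

By Lemma 2.3 with $m=(D+1)N$ and Helly's theorem, $\Gamma(v,C)\ne\varnothing$ for every $v$. Dividing the data by a constant, we may assume that $\Gamma(v,1)\neq\varnothing$ for every $v$.

If $P\in\Gamma(v,M)$ and $M\ge1$, we may add the condition $J_vx=P$ and repeat this argument at another node $u$. Together with (8), this gives

$$\Gamma(v,M)\subset\Gamma(u,CM)+CMB_{v,\delta}\quad\text{if } d(u,v)\le\delta. \tag{10}$$

By John's theorem choose $c_v$ and $E_v$ with $c_v+E_v\subset\Gamma(v,2)\subset c_v+DE_v$. Define

$$\Sigma_{v,\delta}=E_v+B_{v,\delta},\qquad \Gamma^\circ(v,M)=\left\{P:P+M^{-1}E_v\subset\Gamma(v,M)\right\}.$$

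Then $c_v\in\Gamma^\circ(v,2)$.

**Lemma 3.1** *Let $M\ge2$ and $d(u,v)\le\delta$.*

*(i) $\Gamma(v,M)-\Gamma(v,M)\subset CME_v$.*

*(ii) $\Sigma_{v,\delta}\approx\Sigma_{u,\delta}$.*

*(iii) If $h_v\ge2\delta$ and $R\in E_v\cap B_{v,\delta}$, then $J_v\big((t-t_v)R/\delta\big)\in CE_v$.*

*(iv) If $P\in\Gamma^\circ(v,M)$, there is $P'\in\Gamma^\circ(u,C_1M^2)$ with $|P'-P|_{v,\delta}\le CM$. Here $C_1\geq 1$ depends only on $k,n$.*

**Proof.** (i) Fix $P_0\in\Gamma(v,1)$. By convexity, $P_0+(P-P_0)/M\in\Gamma(v,2)$ for all $P\in\Gamma(v,M)$. Take differences.

(ii) For $R\in E_v$, apply (10) to $c_v$ and to $c_v+R$, and then (i) at $u$. This gives $R\in C\Sigma_{u,\delta}$. Now use (7) and symmetry.

(iii) Given at most $N$ constraints, take arcs $x_\pm$ satisfying them, with $J_vx_\pm=c_v\pm R$ and $[x_\pm]\le2$. Let $\chi$ be a cutoff for $\{v\}$ at scale $\delta$, and put $\theta=\chi\cdot(t-t_v)/\delta$. Then $|\theta|\le1$, and $\theta$ vanishes near terminal nodes. Hence

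$$x=\tfrac12(1+\theta)x_++\tfrac12(1-\theta)x_-$$

satisfies the same constraints. On the support of $\theta$ we have $|J_w(x_+-x_-)|_{w,\delta}\le C$ by (7) and (8), so $[x]\le C$. Thus $c_v+J_v((t-t_v)R/\delta)\in\Gamma(v,C)$, and (i) applies.

(iv) By (10) there is $c'\in\Gamma(v,C)$ with $|c'-c_u|_{v,\delta}\le C$. By (i), $P-c'\in CME_v$. So for $\eta$ equal to a small constant times $M^{-2}$, we can write

$$P=(1-\eta)P_1+\eta c',\qquad P_1\in P+M^{-1}E_v\subset\Gamma(v,M).$$

By (10) choose $P_2\in\Gamma(u,CM)$ with $|P_2-P_1|_{v,\delta}\le CM$. Then $P'=(1-\eta)P_2+\eta c_u$ satisfies the required estimate, and $P'+\eta E_u\subset\Gamma(u,CM)$. □

In Taylor coordinates at $v$, write $E_v$ as the image of the unit ball under $\Theta_v^{1/2}$, with $\Theta_v$ positive semidefinite. Let $H$ be the diagonal matrix that multiplies the $j$-th Taylor coefficient by $k-j$, and let $p_*=\operatorname{tr}H$. Define

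$$\Delta_v(\rho)=\det\left(\Theta_v+\rho^{2H}\right)=\sum_{p=0}^{p_*}a_p(v)\rho^{2p}. \tag{11}$$

The coefficients are sums of principal minors of $\Theta_v$, so they are nonnegative. The set $\Sigma_{v,\rho}$ is comparable to the ellipsoid with matrix $\Theta_v+\rho^{2H}$. Hence $\Delta_v(\rho)\approx(\operatorname{vol}\Sigma_{v,\rho})^2$.

**Definition 3.1** Let $L\ge2$. The pair $(v,\delta)$ is *regular with exponent $p$* if

- $a_p(v)\rho^{2p}$ is a largest term of (11) for all $\rho\in[\delta/L,L\delta]$, and
- either $h_v\ge2\delta$ (the *interior* case) or $h_v\le\delta/L$ (the *terminal* case).

Its *index* is $p$ in the interior case and $p+p_*+1$ in the terminal case.

The largest term of (11) changes at most $p_*$ times. Therefore, for each $v$, every interval $[r,\Lambda r]$ with $\Lambda=L^{2p_*+3}$ contains a regular scale.

**Lemma 3.2** *For each $\varepsilon>0$ there is $L=L(k,n,\varepsilon)$ with the following property. If $(v,\delta)$ is regular with exponent $p$, there are subspaces $V_j\subset\mathbb R^n$ with $\sum_{j<k}(k-j)\dim V_j=p$ such that $V=\bigoplus_j(t-T)^jV_j$ satisfies*

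$$B_{v,\delta}\subset V+\varepsilon E_v,\qquad \Sigma_{v,\delta}\cap V\subset2B_{v,\delta}. \tag{12}$$

*In the interior case $V$ is also invariant under translations in $t$.*

**Proof.** The substitution $P\mapsto\delta^{-k}P(t_v+\delta\,\cdot)$ normalizes $t_v=0$ and $\delta=1$. Write $B$ for the unit ball. Suppose the lemma fails for a sequence of trees, systems and pairs with $L_i\to\infty$. Denote their ellipsoids, matrices and normalized final times by $E_i$, $\Theta_i$, $T_i$. We may assume that the exponent and the case do not depend on $i$, and that $G_i=(I+\Theta_i)^{-1}\to G$, where $0\le G\le I$.

By regularity, every coefficient of (11) other than $a_p$ is at most $L_i^{-2}a_p$. Hence

$$\det\left(I-G+G\rho^{2H}\right)=\lim_i\frac{\det(\Theta_i+\rho^{2H})}{\det(\Theta_i+I)}=\rho^{2p}.$$

Put $\rho^2=e^z$, take logarithms, and compare the coefficients of $z$ and $z^2$. This gives

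$$\operatorname{tr}GH=p,\qquad \operatorname{tr}\big(GH(I-G)H\big)=0.$$

The second trace is the squared Hilbert–Schmidt norm of $G^{1/2}H(I-G)^{1/2}$, so $GH(I-G)=0$. Then $GH=GHG$ is symmetric, and $G$ commutes with $H$. Since $H$ is invertible, $G(I-G)=0$.

Thus $G$ is the orthogonal projection onto a subspace $V^0=\bigoplus t^jV_j$, and $\sum(k-j)\dim V_j=p$.

Let $\Pi_i$ be the spectral projection of $G_i$ for the eigenvalues above $1/2$. Then $\Pi_i\to G$. The semiaxes of $E_i$ in the range of $\Pi_i$ tend to zero, and the others tend to infinity. So for some $\eta_i\to0$,

$$(I-\Pi_i)B\subset\eta_iE_i,\qquad \Pi_iE_i\subset\eta_iB. \tag{13}$$

In the interior case, take $R\in B$ orthogonal to $V^0$ and apply Lemma 3.1(iii) to $(I-\Pi_i)R$. By (13), in the limit the truncation of $tR$ is orthogonal to $V^0$. This means $V_j^\perp\subset V_{j+1}^\perp$. Hence $V^0$ is closed under differentiation, and so under translations.

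The spaces $V^i=\bigoplus(t-T_i)^jV_j$ therefore equal $V^0$ in the interior case. In the terminal case $T_i\to0$, so they converge to $V^0$. In both cases $V^i$ and $\ker\Pi_i$ tend to a pair of orthogonal complements. For large $i$ it follows that $B\subset V^i+2(I-\Pi_i)B$, and that $|R|\le\frac32|\Pi_iR|$ on $V^i$. By (13), $V^i$ then satisfies (12), a contradiction. □

We now fix the constants, all depending only on $k$ and $n$. Put $i_*=2p_*+1$, $M_{i_*}=2$, and $M_{i-1}=2C_1M_i^2$ for $0\le i\le i_*$. Next choose $\varepsilon$ small in terms of $M_{-1}$, as required in Step 1 below. This determines $L$ and $\Lambda$. Finally put $A=(p_*+2)\Lambda^{2p_*}$.

**Lemma 3.3** *For $-1\le i\le i_*$ there is $K_i=K_i(k,n)$ with the following property. Let $(v,\delta)$ be regular of index at most $i$, and let $P\in\Gamma^\circ(v,M_i)$. Then some arc $x$ on $U=U(v,\delta)$ satisfies all constraints located in $U$, with $[x]\le K_i$ and $|J_vx-P|_{v,\delta}\le K_i$.*

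**Proof.** For $i=-1$ there is nothing to prove. Assume the statement for $i-1$. Let $p$ be the exponent of $(v,\delta)$, and let $V$ be given by Lemma 3.2.

*Step 1. Choice of polynomials.* Let $u\in U$. By (12) and Lemma 3.1(ii),

$$B_{v,\delta}\subset V+C\varepsilon(E_u+B_{v,\delta}).$$

If $C\varepsilon\le1/2$, comparison of support functions in $\mathcal P/V$ gives

$$B_{v,\delta}\subset V+2C\varepsilon E_u. \tag{14}$$

Take $P'\in\Gamma^\circ(u,M_{i-1}/2)$ from Lemma 3.1(iv). If $\varepsilon$ is small enough, (14) provides $R\in M_{i-1}^{-1}E_u$ with $P'-R\in P+V$. The constants used so far do not depend on $\varepsilon$. Setting $P_u=P'-R$, we obtain

$$P_u\in\Gamma^\circ(u,M_{i-1})\cap(P+V),\qquad u\in U.$$

For $u=v$ we take $P_v=P$.

*Step 2. Safe scales.* Call $\rho\in(0,\delta]$ *safe at $u\in U$* if

$$\rho^{-2p}\Delta_u(\rho)\le A\,\delta^{-2p}\Delta_u(\delta)\quad\text{and, in the terminal case,}\quad h_u\le A\rho. \tag{15}$$

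The scale $\delta$ is safe. Since $\rho^{-2p}\Delta_u(\rho)$ is convex in $\log\rho$, the safe scales form an interval. We claim that

$$\Sigma_{u,\rho}\cap V\subset CB_{u,\rho}\quad\text{if $\rho$ is safe at $u$.} \tag{16}$$

By (14), the image of $\Sigma_{u,\rho}$ in $\mathcal P/V$ is comparable to that of $E_u$ for every $\rho\le\delta$. The volume of a centred ellipsoid is a fixed multiple of the product of the volumes of its section by $V$ and of its image in $\mathcal P/V$. Hence

$$\frac{\operatorname{vol}(\Sigma_{u,\rho}\cap V)}{\operatorname{vol}(\Sigma_{u,\delta}\cap V)}\approx\left(\frac{\Delta_u(\rho)}{\Delta_u(\delta)}\right)^{1/2}\le C\left(\frac\rho\delta\right)^p\approx\frac{\operatorname{vol}(B_{u,\rho}\cap V)}{\operatorname{vol}(B_{u,\delta}\cap V)}.$$

In the interior case the last comparison holds because $V=\bigoplus(t-t_u)^jV_j$. In the terminal case it holds because $h_u\le A\rho$, so by (7) both balls may be based at time $T$.

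The two denominators are comparable by (12) and Lemma 3.1(ii). So the symmetric convex body $\Sigma_{u,\rho}\cap V$ contains $B_{u,\rho}\cap V$ and has comparable volume. This proves (16).

*Step 3. The index drops.* Choose $\rho_0\in(0,\delta]$ so small that every ball of radius $\rho_0$ contains at most one constrained node. Let $\rho(u)$ be the least scale in $[\rho_0,\delta]$ that is safe at $u$. Suppose $\rho(u)>\rho_0$. We show that every regular pair $(u,\delta')$ with $\delta'\le\Lambda\rho(u)$ has smaller index than $(v,\delta)$.

One of the inequalities (15) is an equality at $\rho=\rho(u)$. If it is the second, then $(v,\delta)$ is terminal. Moreover $h_u=A\rho\ge\delta'$, so $(u,\delta')$ is interior, and the index drops.

Suppose it is the first. As $\Delta_u$ is nondecreasing, $(\rho/\delta)^{2p}\le1/A$, whence $\rho'=\Lambda\rho\le\delta$. If the exponent of $(u,\delta')$ were at least $p$, then at the larger scale $\rho'$ some largest term of $\Delta_u$ would also have exponent at least $p$. This would give

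$$\Lambda^{-2p}\rho^{-2p}\Delta_u(\rho)\le(\rho')^{-2p}\Delta_u(\rho')\le(p_*+1)\,\delta^{-2p}\Delta_u(\delta),$$

contrary to the choice of $A$. So the exponent drops. Also, if $(v,\delta)$ is interior, then $h_u\ge\delta\ge\delta'$, and $(u,\delta')$ is interior too. Hence the index drops.

*Step 4. Gluing.* Put

$$r(u)=\inf_{w\in U}\big(\rho(w)+d(u,w)\big).$$

This function is $1$-Lipschitz, and $\rho_0\le r(u)\le\rho(u)$. For each $u$ there is $w\in U$ with $\rho(w)\le2r(u)$ and $d(u,w)\le2r(u)$. The scale $\min\{2r(u),\delta\}$ is safe at $w$. By (16), (7) and Lemma 3.1(ii),

$$\Sigma_{u,r(u)}\cap V\subset CB_{u,r(u)}.$$

Let $u,w\in U$ with $d(u,w)\le r(u)$. By (10) and Lemma 3.1(i), $P_u-P_w\in C\Sigma_{u,r(u)}$. This difference also lies in $V$. Therefore

$$|P_u-P_w|_{u,r(u)}\le C. \tag{17}$$

We define the local arcs in two cases.

- If $\rho(u)>\rho_0$, choose a regular scale $\delta'\in[r(u),\Lambda r(u)]$ at $u$. By Step 3 the induction hypothesis applies to $(u,\delta')$ and $P_u$. Let $x_u$ be the arc it gives.
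- If $\rho(u)=\rho_0$, then $U\cap U(u,r(u))$ contains at most one constrained node $w$. Let $x_u$ be the polynomial $P_w$, which satisfies all constraints at $w$. If there is no such node, let $x_u=P_u$.

In both cases $[x_u]\le C$ and $|J_ux_u-P_u|_{u,r(u)}\le C$. By (17), Lemma 2.2 applies. Since $P_v=P$ and $r(v)\le\delta$, the glued arc has the required properties. No constant depends on $\rho_0$. □

**Proof of Theorem 3.1.** By Lemma 2.1, (b) implies (a), so assume (a).

Let $\bar x_\omega$ solve $\bar x^{(k)}=g(\bar x,t,\omega)$ with initial data $\xi$. By uniqueness this family satisfies (5). For $x$ with the same initial data, the difference $y=x-\bar x_\omega$ obeys

$$\left|y^{(k)}(t)-\big(x^{(k)}(t)-g(x(t),t,\omega)\big)\right|\le\kappa|y(t)|\le\kappa T^{k-1}\int_0^t|y^{(k)}|.$$

By Gronwall's inequality, (2) implies $[y]\le e^{\kappa T^k}\lambda$. Conversely, $|x^{(k)}-g(x,t,\omega)|\le(1+\kappa T^k)[y]$. After translating the constraints and scaling, we may thus assume $g=0$, $\xi=0$ and $\lambda=1$.

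Consider finitely many scenarios and finitely many elementary constraints. A strategy on some of these scenarios extends to an arc on their tree, by zero for $t<0$ and by polynomials on the remaining branches. So Lemmas 3.1–3.3 are available. Apply Lemma 3.3 with $i=i_*$, $v=o$, $P=c_o$ and a regular scale $\delta>T$. It gives a strategy on these scenarios that meets these constraints, with velocity bound $C(k,n)$.

Finally, the functions with zero initial data and $[x]\le C(k,n)$ form a compact subset of $C^{k-1}([0,T],\mathbb R^n)$. Its power indexed by $\Omega$ is compact. Each elementary constraint, and each instance of (5), defines a closed subset. We have shown that any finitely many of these subsets have a common point. Hence all of them do. □

We return to the Mayer problem. Let $\alpha(\lambda)$ be the value of (PNC). Let $\alpha_q(\lambda)$ be the infimum of the worst cost over $q$-policies subject to (2)–(4), the initial data being chosen before the first forecast.

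**Corollary 3.1** *With $\gamma$ as in Theorem 3.1, $\ \alpha(\gamma\lambda)\le\alpha_{kn}(\lambda)\le\alpha(\lambda)$.*

**Proof.** The second inequality holds because strategies give policies. For the first, take a $kn$-policy with initial data $\xi=(\xi_0,\dots,\xi_{k-1})$ and cost at most $c$. Apply Theorem 3.1(b) with

$$Y(\omega)=\left\{(y_0,\dots,y_{k-1}):\ (\xi_j,y_j)\in S\text{ for all }j,\ \ f(\xi_0,y_0)\le c\right\}.\qquad\square$$

## 4. The duality to *k*-th order DFIs

In this section $g=0$, $\xi=0$, and all constraint sets are nonempty. Let $\lambda_*\in[0,+\infty]$ be the infimum of the velocity bounds for which a feasible strategy exists. As in [12], $W_Z$ denotes the support function of a set $Z$.

A dual variable consists of at most $2^{kn}$ elementary constraints, with a covector attached to each. A state constraint $(t_i,\omega_i)$, $i\in I_1$, carries $\upsilon_i^*\in\mathbb R^n$. A terminal constraint $\omega_i$, $i\in I_2$, carries $\mu_i^*=(\mu_{i0}^*,\dots,\mu_{i,k-1}^*)\in\mathbb R^{kn}$.

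Let $\mathcal T_+$ be the part $t\ge0$ of the tree of these scenarios. Write $i\succ u$ if the node of the $i$-th constraint is a descendant of $u$. The adjoint arc is

$$x^*(u)=\sum_{i\in I_1,\ i\succ u}\frac{(t_i-t_u)^{k-1}}{(k-1)!}\,\upsilon_i^*+\sum_{i\in I_2,\ i\succ u}\ \sum_{j=0}^{k-1}\frac{(T-t_u)^{k-1-j}}{(k-1-j)!}\,\mu_{ij}^* .$$

Along each edge it solves $(-1)^kx^{*(k)}=\sum\upsilon_i^*\delta_{t_i}$, the sum running over the constraints on that edge. This is the adjoint equation of [12] with an atomic multiplier. At an unconstrained branching node, each derivative of $x^*$ on the incoming edge is the sum of the corresponding derivatives on the outgoing edges.

The dual problem is

(PNC*)
$$\lambda^*=\sup\Big\{J^*:\int_{\mathcal T_+}|x^*|\le1\Big\},\qquad J^*=-\sum_{i\in I_1}W_{X(t_i,\omega_i)}(-\upsilon_i^*)-\sum_{i\in I_2}W_{Y(\omega_i)}(-\mu_i^*).$$

**Theorem 4.1** *Let $g=0$ and $\xi=0$, and let the sets $X(t,\omega)$, $Y(\omega)$ be nonempty, closed and convex. Then*

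$$\lambda^*\le\lambda_*\le C(k,n)\,\lambda^*.$$

*In particular, a feasible strategy exists for some velocity bound if and only if $\lambda^*$ is finite.*

**Proof.** For any strategy on the scenarios of a dual variable, Taylor's formula gives

$$\sum_{i\in I_1}\left\langle\upsilon_i^*,x_{\omega_i}(t_i)\right\rangle+\sum_{i\in I_2}\sum_j\left\langle\mu_{ij}^*,x_{\omega_i}^{(j)}(T)\right\rangle=\int_{\mathcal T_+}\left\langle x^*,x^{(k)}\right\rangle. \tag{18}$$

The maximum of the right-hand side over strategies with bound $\lambda$ is $\lambda\int|x^*|$. If the strategy meets the selected constraints, the left-hand side is at least $J^*$. Thus $\lambda^*\le\lambda_*$.

Now let $\lambda>\lambda^*$, and suppose that some family of at most $2^{kn}$ constraints cannot be met with bound $\lambda$. The attainable tuples of constrained values form a compact convex set. It can be strictly separated from the product of the constraint sets. By (18) we obtain a dual variable with $J^*>\lambda\int|x^*|$. By homogeneity $\lambda^*\ge\lambda$, a contradiction. Hence condition (a) of Theorem 3.1 holds, and $\lambda_*\le C(k,n)\lambda$. □

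## 5. Sharpness for linear constraints and limits of the principle

### 5.1 The numbers $2^{kn}$ and $kn$

**Theorem 5.1** *For all $k,n\geq 1$ and $K>0$ there is a problem with $g=0$, $\xi=0$, no terminal constraints, and $2^{kn}$ scenarios, each carrying one hyperplane constraint at one instant, such that:*

*(i) there is a $(kn-1)$-policy with $\lambda=1$;*

*(ii) there is no feasible strategy with $\lambda=K$.*

By Lemma 2.1, in this problem every $2^{kn}-1$ scenarios admit a feasible strategy with $\lambda=1$. So neither number in Theorem 3.1 can be lowered, whatever the factor $\gamma$. By (18), the same holds for the number of atoms in Theorem 4.1.

In the proof we place the origin of time inside the horizon. We write $|P|$ for the Euclidean norm of the coefficients of $P$, and call $[x]$ the effort of $x$. Let $\ell_1,\dots,\ell_D$ be the coordinates

$$P_1(0),\ P_1'(0),\dots,P_1^{(k-1)}(0),\ P_2(0),\dots,P_n^{(k-1)}(0)$$

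on $\mathcal P$. Let $\mathcal P_j$ be the subspace on which the first $j$ of them vanish.

**Lemma 5.1** *Let $0\le j<D$ and $0<\eta<1$. There are $\tau\in(0,\eta]$ and a system of $2^j$ scenarios on $[-\tau,\tau]$, each with one homogeneous linear constraint on the position at one instant, with the following properties. Here $P$ denotes the initial Taylor polynomial, at time $-\tau$.*

*(a) Every feasible strategy satisfies $\operatorname{dist}(P,\mathcal P_{j+1})\le\eta(|P|+[x])$.*

*(b) From each $P\in\mathcal P_{j+1}$ there is a feasible strategy of effort at most $\eta|P|$.*

*(c) If $j\ge1$, then from each $P\in\mathcal P_j$ there is a $(j-1)$-policy of effort at most $\eta|P|$.*

**Proof.** Call such a system a *test of level $j$ and tolerance $\eta$*. For $j=0$ take the constraint $x_1(0)=0$ and a small $\tau$.

We pass from $j$ to $j+1<D$. Let $\ell_{j+1}(P)=P_l^{(i)}(0)$. We choose $\tau$ small, then $r$ much smaller, and put $\varepsilon=r^{k-i-1/4}$. Define

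$$(Gx)(t)=\begin{cases}x(t+\varepsilon),& i\le k-2,\\[2pt] x(t)+\varepsilon\dfrac{t^{k-1}}{(k-1)!}\,x_{l+1}(t)\,e_l,& i=k-1.\end{cases}$$

Let $\hat GP\in\mathcal P$ be the Taylor polynomial of $GP$ at $0$. In both cases

$$\ell_{j+1}(\hat GP)=\ell_{j+1}(P)+\varepsilon\ell_{j+2}(P)+O(\varepsilon^2|P|). \tag{19}$$

The new tree splits at time $-r$. On the first branch impose on $x$ a test of level $j$ and tolerance $r^{k+1}$. On the second branch impose the same test on $Gx$.

*Property (a).* Put $m=|P|+[x]$, and let $R$ be the Taylor polynomial at time $-r$. By Taylor's formula, the first test gives $\operatorname{dist}(R,\mathcal P_{j+1})=O(rm)$ and $\ell_{j+1}(R)=O(r^{k-i}m)$. The second gives $\ell_{j+1}(\hat GR)=O(r^{k-i}m)$. By (19), $\ell_{j+2}(R)=O(r^{1/4}m)$. Since $|P-R|=O(\tau m)$, property (a) follows.

*A manoeuvre.* Let $P\in\mathcal P_{j+1}$ and $\tilde P=P-b\,t^ie_l/i!$, where $b=O(\varepsilon|P|)$. Using a cutoff, pass from $P$ to $\tilde P$ on $[-\tau,-\tau/2]$. The effort is $O(\varepsilon\tau^{-k}|P|)$. Follow $\tilde P$ into the test on the first branch.

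Let $P'\in\mathcal P_j$ be obtained from $\hat G\tilde P$ by setting its first $j$ coordinates to zero. If $i=k-1$, they are already zero. If $i\le k-2$, the only ones that can be nonzero are the derivatives of the $l$-th component of orders $i'<i$. These are

$$O(\varepsilon^{i+1-i'}|P|)=O(r^{k-i'+1/2}|P|).$$

On the second branch, therefore, a cutoff on $[-r/2,-r/4]$ takes $Gx$ from $G\tilde P$ to $P'$, and the corresponding $x$ has effort $O(r^{1/2}|P|)$. The two tests are then entered with $\tilde P$ and $P'$ respectively. For small $r$, the effort of the manoeuvre, and of any continuation supplied by (b) or (c) at level $j$, is at most $\eta|P|$.

*Property (b).* Let $P\in\mathcal P_{j+2}$, and take $b=0$. By (19),

$$\ell_{j+1}(\hat GP)=O(\varepsilon^2|P|)=O(r^{k-i+1/2}|P|).$$

So this coordinate of $P'$ may also be set to zero within the same estimate. Both tests are now entered in $\mathcal P_{j+1}$, and (b) at level $j$ applies to each.

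*Property (c).* Let $P\in\mathcal P_{j+1}$, and allow $j$ revisions.

- If the initial forecast lies in the first branch, take $b=0$. Then $\tilde P\in\mathcal P_{j+1}$ and $P'\in\mathcal P_j$.
- If it lies in the second branch, take $b=\ell_{j+1}(\hat GP)$. Then $\tilde P\in\mathcal P_j$ and $P'\in\mathcal P_{j+1}$.

On the branch of the initial forecast use the strategy from (b). The other branch can be reached only after a revision. This is impossible if $j=0$. If $j\geq1$, at most $j-1$ revisions remain there, and (c) at level $j$ applies. □

**Proof of Theorem 5.1.** Start with zero data at time $-1$ and split at time $-r$. Let $P_*=t^{k-1}e_n/(k-1)!\in\mathcal P_{D-1}$. Take a test of level $D-1$ and tolerance $r^2$. Impose it on $x$ on one branch and on $x-P_*$ on the other.

According to the initial forecast, steer to $0$ or to $P_*$ before the splitting, with effort at most $C$. The announced test is then entered with the zero polynomial, and (b) applies. The other test is entered with $\pm P_*$, and only after a revision, so (c) applies. This gives a $(D-1)$-policy of effort at most $C$.

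On the other hand, let $R$ be the Taylor polynomial at $-r$ of a feasible strategy. By (a), both $\ell_D(R)$ and $\ell_D(R)-1$ are $O(r(1+[x]))$. Hence $1+[x]\ge1/(Cr)$. Take $r$ small and rescale the data. □

### 5.2 The constant factor and constraints on velocities

In both examples $n=2$, $g=0$, $\xi=0$, $\Omega=\{\pm1\}^m$ and $T=2m$. The $i$-th stage is $[2i-2,2i]$, and the sign $\omega_i$ is disclosed at its midpoint.

**Example 5.1** *No finite number of revisions removes the factor $\gamma$.* Let $k=1$, and impose

$$x_1(2i)=\omega_1+\dots+\omega_i\quad(1\le i\le m),\qquad x_2(T)\ge2.8\,m.$$

With $\lambda=3/2$, use the velocity $(\omega_i/2,\sqrt2)$, where $\omega_i$ is the sign forecast at the start of the stage. If the sign proves wrong, spend the second half of the stage correcting $x_1$. With at most $q$ revisions this gives $x_2(T)\ge2\sqrt2\,(m-q)$. So it is a $q$-policy when $m\ge100q$.

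Against a strategy, choose each $\omega_i$ opposite to the displacement of $x_1$ in the first half of its stage. Then $x_2$ gains at most $\lambda+\sqrt{\lambda^2-1}$ per stage. Feasibility therefore forces $\lambda>1.05\cdot\frac32$.

**Example 5.2** *The principle fails if (4) may involve velocities.* Let $k=2$ and $m=q+1$. On the first half of each stage impose $x_2'=0$. On the second half impose

$$x_1'=0,\qquad x_2'=\omega_i\beta(t)x_1,$$

where $\beta$ is smooth, is supported inside that half, and has integral $1$ over it. Require $x_2(T)\ge1$. Each stage is then a bet on $\omega_i$ with stake $x_1$.

No feasible strategy exists for any $\lambda$, since the signs can be chosen so that $x_2$ never increases over a stage. But a $q$-policy exists for some finite $\lambda$. Stake $1,2,4,\dots$ on the forecast sign until the first win, and nothing afterwards.Thus the restriction of the intermediate constraints to the position, which is how the problem is posed in [12], is essential to Theorem 3.1.
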